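# Sharp Thresholds for the Gaps of Exponential Histograms Beyond Pareto Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

For i.i.d. Pareto inputs, the longest run of empty bins in an exponential histogram has bounded mean (Labo, 2024). We determine how far such behavior extends to other i.i.d. inputs. Whenever infinitely many bins have positive mass, one series decides whether the longest gap $L_n$ falls below $r$ infinitely often. If the bins of positive mass form a half-line and their hazards $h_k$ decrease to zero, this happens exactly when $\sum_k h_k^{-1/2}e^{-b_r/h_k}=\infty$, for explicit constants $b_1\approx1.152>b_2>\cdots$. In that setting $L_n\to\infty$ almost surely if and only if $h_k\log k\to0$, which disproves a statement in Labo (2024). For unimodal bin masses, an expected size of at most $b_r^{-1}\log n\log\log n$ forces $L_n<r$ infinitely often, and a construction shows that this constant cannot be increased. Finally, among distributions with a given upper tail exponent, the Pareto minimizes $\limsup\mathbb EL_n$ to within one bin.

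## 1 Introduction

A system that cannot keep its measurements can still keep a histogram of them. With bins $(\rho^{k-1},\rho^k]$, where $\rho>1$, the counts answer every quantile query to within a fixed relative error (Masson et al., 2019). If the counts sit in an array that runs from the first occupied bin to the last, each empty bin in between is wasted space.

Let $X_1,X_2,\ldots$ be positive and i.i.d., with bin indices $Y_i=\lceil\log_\rho X_i\rceil$. Put $p_k=\Pr(Y_1=k)$ and $q_k=\Pr(Y_1\ge k)$. After $n$ inputs:

- the *size* is $M_n=\max_{i\le n}Y_i-\min_{i\le n}Y_i+1$;
- the *occupancy* $K_n$ counts the occupied bins, and $E_n=M_n-K_n$ counts the empty ones;
- the *longest gap* $L_n$ is the length of the longest run of empty bins between the two extremes.

Labo (2024) studies these quantities for exponential and Pareto inputs, taken as models of light and heavy tails. For Pareto inputs the size grows like $\log n$ while $\mathbb EL_n$ stays bounded. For heavier tails, with indices supported on $\{0,1,\ldots\}$, part 3 of the first theorem in §5 of that paper states that

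$$
q_{k+1}/q_k\to1\quad\Longrightarrow\quad L_n\to\infty\ \text{ almost surely.}\tag{1}
$$

These statements suggest that Pareto tails mark the boundary of good behavior. We show that they do for the mean. For sample paths they do not: (1) is false, and we locate the true boundary.

### 1.1 Tails Heavier Than Pareto

Call the distribution *one-sided* if, after a shift of indices, $p_k>0$ exactly when $k\ge0$. Its *hazard* is then $h_k=p_k/q_k=1-q_{k+1}/q_k$. A $\mathrm{Pareto}(\nu,\beta)$ distribution has $h_k=1-\rho^{-\beta}$ beyond its first bin. The hypothesis of (1) says that $h_k\to0$.

The boundary involves one constant for each integer $r\ge1$. For $z>0$, let $w=w_r(z)>0$ solve $w+w^2+\cdots+w^r=1/(e^z-1)$, and set

$$
g_r(z)=z+\log w_r(z),\qquad b_r=\int_0^\infty\min\{z,g_r(z)\}\,\frac{dz}{z}.\tag{2}
$$

For example, $g_1(z)=-\log(1-e^{-z})$. Numerically, $b_1\approx1.152$ and $b_2\approx0.669$.

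**Fact 1.1.** *The function $g_r$ is smooth, positive and decreasing, with $g_r\le g_1$ and*

$$
e^{-g_r(z)}=(1-e^{-z})(1+w+\cdots+w^{r-1}).\tag{3}
$$

*Moreover, $g_r(z)\le z$ if and only if $z\ge z_r:=\log(1+1/r)$. The constants $b_r$ decrease strictly to $0$.*

*Proof.* Equation (3) rearranges the definition of $w$. Its right side equals $1-w^r/(1+w+\cdots+w^r)$, which lies in $(0,1)$ and decreases in $w$, while $w$ decreases in $z$. Next, $w\le1$ exactly when $1/(e^z-1)\le r$. Finally, $w_r(z)$ decreases strictly to $e^{-z}$ as $r$ grows. Thus $g_r\downarrow0$, and dominated convergence gives $b_r\to0$. ∎

### 1.2 Our Contributions

Hitczenko and Knopfmacher (2005) study gap-free geometric samples. For one-sided distributions, Grübel and Hitczenko (2009) characterize when $L_n\to0$, both almost surely and in probability. They also show that $h_k\to0$ implies $L_n\to\infty$ *in probability*. That result is the source of (1), and it is unaffected by our counterexample.

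The closest earlier work concerns $p$-biased permutations, whose blocks correspond to the times at which the sample has no gaps. Pitman and Tang (2019) show that the first block is almost surely finite for geometric $p$. Cristali et al. (2018) show that it can be infinite for tails $e^{-k^\alpha}$ with $0<\alpha<1$. They also discovered the constant $b_1$, as the exponential growth rate of the first block when the geometric parameter tends to zero. These results leave open the range between geometric and stretched-exponential tails.

Devroye (1984) proves iterated-logarithm laws for the largest exponential spacing. From them one can anticipate that hazards of order $1/\log k$ are critical. A spacing, however, fixes a gap only up to rounding, and the constants $b_r$ depend on that rounding.

Section 2 gives an exact criterion for $L_n<r$, or $E_n\le m$, to hold infinitely often (i.o.). It needs no regularity. Section 3 turns it into an explicit test for one-sided distributions with decreasing hazard, which also settles the block question for this class. Section 4 finds the largest size that guarantees returns for all unimodal bin masses. Section 5 proves a lower bound on the mean gap that Pareto data attain to within one bin. Section 6 collects the results, and the appendices hold the longer proofs.

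## 2 Missing Mass

Let $O_n$ be the event that $Y_{n+1}$ falls outside $[\min_{i\le n}Y_i,\max_{i\le n}Y_i]$. Given the first $n$ inputs, its probability is the mass that the histogram fails to cover. This mass is the weight in our series.

**Theorem 2.1.** *Suppose that infinitely many $p_k$ are positive. Fix $r\ge1$ or $m\ge0$, and let $G_n=\{L_n<r\}$ or $G_n=\{E_n\le m\}$. Then*

$$
\Pr(G_n\text{ i.o.})=\begin{cases}1&\text{if }\sum_n\Pr(G_n\cap O_n)=\infty,\\[2pt]0&\text{otherwise.}\end{cases}
$$

The divergence half holds for much more general events.

**Lemma 2.2.** *For each $n$, let $G_n$ be an event that is determined by $Y_1,\ldots,Y_n$ and invariant under their permutations. If $\sum_n\Pr(G_n)/n=\infty$ or $\sum_n\Pr(G_n\cap O_n)=\infty$, then $\Pr(G_n\text{ i.o.})=1$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.1.* Lemma 2.2 covers divergence. Conversely, an input that lands inside the histogram cannot increase $L_n$ or $E_n$. Once $G_n$ holds, it therefore persists until the next occurrence of some $O_i$, and almost surely there is such an occurrence. Hence $G_n$ i.o. implies $G_n\cap O_n$ i.o., which has probability zero if the series converges. ∎

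The form of this series follows the criteria for partial maxima of Barndorff-Nielsen (1961) and Klass (1985).

## 3 Hazard

We now evaluate the criterion for one-sided distributions.

**Theorem 3.1.** *Let the distribution be one-sided, and let $\eta_k\in(0,1)$ be nonincreasing with limit $0$. Take either $G_n=\{L_n<r\}$ and $m=0$, or $G_n=\{E_n\le m\}$ and $r=1$. Put*

$$
S=\sum_k\eta_k^{-m-1/2}\exp(-b_r/\eta_k).
$$

1. *If $h_k\ge\eta_k$ for all large $k$ and $S=\infty$, then $\Pr(G_n\text{ i.o.})=1$.*
2. *If $h_k\le\eta_k$ for all large $k$ and $S<\infty$, then $\Pr(G_n\text{ i.o.})=0$.*

*In particular, if $h_k$ is eventually nonincreasing with limit $0$, then the series with $\eta_k=h_k$ decides the matter.*

*Proof.* See Appendix B. ∎

### 3.1 The Longest Gap

The next result replaces (1).

**Corollary 3.2.** *For a one-sided distribution, $h_k\log k\to0$ implies $L_n\to\infty$ almost surely. If $h_k$ is eventually nonincreasing with limit $0$, the converse also holds.*

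*Proof.* For the first claim, fix $r$ and use part 2 of Theorem 3.1 with $\eta_k=b_r/(2\log k)$ for large $k$.

For the converse, suppose that $\limsup h_k\log k>0$, and choose $r$ with $b_r$ smaller than this value. The terms $e^{-b_r/h_k}$ are eventually nonincreasing and exceed $1/k$ infinitely often, so their sum diverges. Part 1 gives $L_n<r$ i.o. ∎

**Example 3.3.** Take a one-sided distribution with

$$
\Pr(X_1>x)=x^{-c/\log\log x}\quad\text{for large }x,
$$

where $c>0$. This tail is heavier than every Pareto tail. The mean value theorem gives $1/h_k=(\log k)/(c\log\rho)+O(1)$, and the hazards eventually decrease. The terms of $S$ are therefore of order $(\log k)^{1/2}k^{-b_r/(c\log\rho)}$, so

$$
\liminf_{n\to\infty}L_n=\#\{r\ge1:b_r>c\log\rho\}\quad\text{almost surely.}
$$

The right side is always finite, which contradicts (1). If $c\log\rho\ge b_1$, the histogram has no empty bin at infinitely many times.

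### 3.2 Occupancy

All thresholds for the number of empty bins lie in a narrow window around the first threshold for the longest gap.

**Example 3.4.** Let $h_k=b_1/(\log k+a\log\log k)$ for large $k$. With $r=1$, the terms of $S$ are of order $(\log k)^{m+1/2-a}/k$. Hence, almost surely,

$$
\liminf_{n\to\infty}E_n=\max\{0,\lceil a-3/2\rceil\}.
$$

Now list the distinct values of $Y_1,Y_2,\ldots$ in order of appearance. This list is the $p$-biased permutation. It *has a finite block* if, for some $k$, its first $k+1$ entries are $0,\ldots,k$ in some order.

**Corollary 3.5.** *For a one-sided distribution, the $p$-biased permutation almost surely has a finite block if and only if $\Pr(L_n=0\text{ i.o.})=1$. If $h_k$ is eventually nonincreasing with limit $0$, this holds exactly when $\sum_kh_k^{-1/2}e^{-b_1/h_k}=\infty$.*

*Proof.* See Appendix B. ∎

## 4 Size

Hazards can be irregular, and a histogram can grow in both directions, as it does for exponential inputs. A guarantee in terms of size alone covers both situations.

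Call the masses *unimodal* if $(p_k)_{k\in\mathbb Z}$ is nondecreasing up to some index and nonincreasing from there on. This holds for every $\rho$ when $\log X_1$ has a unimodal density.

**Theorem 4.1.** *Fix $r\ge1$.*

1. *Suppose that the masses are unimodal and that, for infinitely many $n$,*
$$
\mathbb EK_n\le b_r^{-1}\log n\,\log\log n.\tag{4}
$$
*Then $L_n<r$ infinitely often, almost surely.*

2. *There is a one-sided distribution with decreasing masses such that*
$$
\mathbb EM_n\le(1+o(1))\,b_r^{-1}\log n\,\log\log n
$$
*and, almost surely, $L_n\ge r$ for all large $n$.*

*Proof.* See Appendix C. ∎

Since $K_n\le M_n$, the threshold is the same whether one measures size or occupancy. For $r=1$ it is about $0.868\log n\log\log n$. Thus the histogram keeps closing all its gaps at sizes that exceed the Pareto order by a factor of $\log\log n$.

Some shape assumption is needed. If only multiples of $r+1$ have positive mass, then $L_n\ge r$ as soon as two bins are occupied.

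## 5 Mean Gap

In expectation there is no room beyond Pareto tails. Put

$$
s=\limsup_{k\to\infty}\frac{k}{\log(1/q_k)}\in[0,\infty],\qquad\mu=\frac{4\pi}{\sqrt3}-6\approx1.2552.
$$

**Proposition 5.1.** *Every distribution with $q_k>0$ for all $k$ satisfies $\limsup_n\mathbb EL_n\ge\mu s-1$. For $\mathrm{Pareto}(\nu,\beta)$ inputs, $s=1/(\beta\log\rho)$ and $\mathbb EL_n\le\mu s$ for every $n$.*

*Proof.* See Appendix D. ∎

A bounded mean gap therefore forces $s<\infty$, which means that some Pareto tail dominates the upper tail of $X_1$. For $\beta=1$ and $\rho=1.01/0.99$, Labo (2024) obtains the asymptotic range $[48,77]$. Proposition 5.1 places $\limsup\mathbb EL_n$ in $[61.7,62.8]$, and shows that no distribution with the same $s$ gets below $61.7$.

## 6 Conclusions

The table lists the boundaries. Statements about sample paths hold almost surely.

| Property | Assumptions | Boundary |
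|---|---|---|
| $L_n<r$ i.o. | infinitely many $p_k>0$ | iff $\sum\Pr(L_n<r,\,O_n)=\infty$ |
| $L_n<r$ i.o. | one-sided, $h_k\downarrow0$ | iff $\sum h_k^{-1/2}e^{-b_r/h_k}=\infty$ |
| $E_n\le m$ i.o. | one-sided, $h_k\downarrow0$ | iff $\sum h_k^{-m-1/2}e^{-b_1/h_k}=\infty$ |
| $L_n\to\infty$ | one-sided, $h_k\downarrow0$ | iff $h_k\log k\to0$ |
| $L_n<r$ i.o. | unimodal masses | if (4) holds i.o.; the constant is sharp |
| $\mathbb EL_n$ bounded | unbounded upper tail | only if $s<\infty$ |

Bounded mean gaps end with Pareto tails. Recurrent closing of gaps continues up to tails $x^{-c/\log\log x}$, where the lower limit of $L_n$ passes through every nonnegative integer as $c$ decreases. We have kept $r$ and $m$ fixed throughout, and we leave open the corresponding tests for boundaries that grow with $n$.

## A Proofs for Section 2

*Proof of Lemma 2.2.* Let $H_j$ be the union of the $G_n$ with $2^j\le n<2^{j+1}$. We first show that either hypothesis gives $\sum_j\Pr(H_j)=\infty$.

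For the first hypothesis, the sum of $\Pr(G_n)/n$ over this range of $n$ is at most $\Pr(H_j)$.

For the second, work on $H_j$ and let $T$ be the *last* $n$ in the range for which $G_n$ holds. The event $\{T=n\}$ is invariant under permutations of $Y_1,\ldots,Y_n$. Among $i+1$ values, at most two are a strict maximum or a strict minimum. So, for $i<n$,

$$
\Pr(O_i,\,T=n)\le\frac{2}{i+1}\Pr(T=n).
$$

Since $G_i$ implies $T\ge i$,

$$
\sum_{2^j\le i<2^{j+1}}\Pr(G_i\cap O_i)\le\sum_n\Pr(T=n)\Bigl(1+\sum_{2^j\le i<n}\frac2{i+1}\Bigr)\le3\Pr(H_j).
$$

Next we bound covariances, by the maximal-correlation argument of Dembo et al. (2001). For $i<j$, split $Y_1,\ldots,Y_{2^j}$ into $d=2^{j-i-1}$ consecutive groups of equal length. Let $f=\mathbf 1_{H_j}-\Pr(H_j)$, and let $f_a$ be its conditional expectation given group $a$.

The $f_a$ are independent and centered, and by symmetry they have the same law. As $\mathbb E[ff_a]=\mathbb Ef_a^2$, Bessel's inequality gives $d\,\mathbb Ef_1^2\le\mathbb Ef^2\le\Pr(H_j)$. The first group determines $H_i$, so

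$$
\operatorname{Cov}(\mathbf 1_{H_i},\mathbf 1_{H_j})=\mathbb E[\mathbf 1_{H_i}f_1]\le2^{-(j-i-1)/2}\sqrt{\Pr(H_i)\Pr(H_j)}.
$$

Put $Z_J=\sum_{j\le J}\mathbf 1_{H_j}$. Bounding each geometric mean by the arithmetic mean gives $\operatorname{Var}Z_J\le8\,\mathbb EZ_J$. Since $\mathbb EZ_J\to\infty$, Chebyshev's inequality shows that the nondecreasing sequence $Z_J$ tends to infinity almost surely. ∎

## B Proofs for Section 3

We begin with runs of empty sites. The function $e^{-g_r}$, and product bounds of the following kind, go back to Holroyd et al. (2004). We prove the version we need.

**Lemma B.1.** *Let sites $1,\ldots,N$ be empty independently with probabilities $e^{-y_i}$, where $0<y_1\le\cdots\le y_N$. The probability $R$ that no $r$ consecutive sites are empty satisfies*

$$
e^{-\sum_ig_r(y_i)}\le R\le\frac{e^{-\sum_ig_r(y_i)}}{1-e^{-y_1}}.
$$

*Proof.* Put $a_j(w)=1+w+\cdots+w^{r-1-j}$ for $0\le j<r$, and $a_r=0$. Each $a_j$ is nondecreasing in $w$, and each ratio $a_j/a_0$ is nonincreasing.

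Write $x_i=e^{-y_i}$, $w_i=w_r(y_i)$ and $f_i=e^{-g_r(y_i)}$. By (2) and (3), $x_i=f_iw_i$ and $(1-x_i)a_0(w_i)=f_i$. Hence

$$
(1-x_i)a_0(w_i)+x_ia_{j+1}(w_i)=f_ia_j(w_i),\qquad0\le j<r.\tag{5}
$$

Let $R_i(j)$ be the probability that sites $i,\ldots,N$, preceded by $j$ empty sites, contain no empty run of length $r$. Then $R_i(r)=0$, and for $j<r$,

$$
R_i(j)=(1-x_i)R_{i+1}(0)+x_iR_{i+1}(j+1).
$$

With $F_i=\prod_{l=i}^Nf_l$ and $w_{N+1}=0$, we claim that

$$
F_i\,\frac{a_j(w_i)}{a_0(w_i)}\le R_i(j)\le F_i\,a_j(w_i).
$$

This is an equality at $i=N+1$. Assume it at $i+1$. Since $w_{i+1}\le w_i$, both bounds remain true with $w_i$ in place of $w_{i+1}$. The recursion and (5) then give the claim at $i$. To finish, take $i=1$ and $j=0$, and use $a_0(w_1)\le1/(1-x_1)$. ∎

Fix one of the two cases in Theorem 3.1. Call a stretch of sites *good* if it has no $r$ consecutive empty sites (first case) or at most $m$ empty sites (second case). Filling a site preserves goodness.

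Given $\tau,y>0$, let sites $i=0,\ldots,N-1$ be empty independently with probabilities $\exp(-ye^{i\tau})$. Let $Q_N(y)$ be the probability that site $0$ is occupied and the stretch is good. Define

$$
U_N(\tau)=\int_0^\infty e^{-x}\,Q_N\bigl(x(e^\tau-1)\bigr)\,dx.
$$

For $r=1$ and $m=0$, Cristali et al. (2018) estimate this probability to exponential order. We need it to within a constant factor. Below, $c$ and $C$ denote positive constants that depend only on $r$ and $m$.

**Lemma B.2.** *For all sufficiently small $\tau$,*

$$
U_N(\tau)\ge c\,\tau^{-m-1/2}e^{-b_r/\tau}\quad(N\ge1),\qquad U_N(\tau)\le C\,\tau^{-m-1/2}e^{-b_r/\tau}\quad(N\ge\tau^{-2}).
$$

*Proof.* Since $U_N$ is nonincreasing in $N$, we may assume $N\ge\tau^{-2}$ for both bounds. Put

$$
\Lambda(y)=\int_y^\infty g_r(z)\frac{dz}z,\qquad\phi(y)=y+\Lambda(y).
$$

Then $\phi'(y)=1-g_r(y)/y$ and $\phi''>0$. By Fact 1.1, $\phi$ has its unique minimum at $z_r$, with value $b_r$. Also $\Lambda(y)\ge g_r(1)\log(1/y)$ for $y\le1$.

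Let $\Sigma=\sum_{i=1}^{N-1}g_r(ye^{i\tau})$. Because $g_r$ decreases,

$$
\Lambda(ye^\tau)-\Lambda(ye^{N\tau})\le\tau\Sigma\le\Lambda(y).\tag{6}
$$

In the first case, Lemma B.1 gives $(1-e^{-y})e^{-\Sigma}\le Q_N(y)\le e^{-\Sigma}$.

In the second case,

$$
Q_N(y)=(1-e^{-y})\,e^{-\Sigma}\sum_{j=0}^m\mathsf e_j,
$$

where $\mathsf e_j$ is the $j$th elementary symmetric polynomial in the odds $o_i=1/(\exp(ye^{i\tau})-1)$, $1\le i<N$. We have $\sum_io_i\le1/(y\tau)$, so $\sum_{j\le m}\mathsf e_j\le\tau^{-m}(1+1/y)^m$. If $y\le1$, then $o_i\ge1/(e^e-1)$ for $i\le1/\tau$, so $\mathsf e_m\ge c\tau^{-m}$.

For $y\ge\tau$ we have $\Lambda(ye^{N\tau})/\tau\le\Lambda(\tau e^{1/\tau})/\tau$, which tends to $0$ with $\tau$. In both cases, (6) therefore gives

$$
Q_N(y)\ge c\,\tau^{-m}e^{-\Lambda(y)/\tau}\qquad(z_r/2\le y\le1),\tag{7}
$$

$$
Q_N(y)\le C\,\tau^{-m}(1+1/y)^me^{-\Lambda(ye^\tau)/\tau}\qquad(y\ge\tau).\tag{8}
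$$

Now write

$$
U_N(\tau)=\frac1{e^\tau-1}\int_0^\infty e^{-y/(e^\tau-1)}Q_N(y)\,dy.
$$

For the lower bound, restrict the integral to $|y-z_r|\le\sqrt\tau$, where $\phi(y)\le b_r+C\tau$. Then use (7) and $\tau\le e^\tau-1\le2\tau$.

For the upper bound, the range $y<\tau$ contributes at most $Q_N(\tau)$, because $Q_N$ increases. By (8) and $\Lambda(0+)=\infty$, this is $O(e^{-(b_r+1)/\tau})$.

On the range $y\ge\tau$, put $v=ye^\tau$ and $\sigma=\tau e^{2\tau}$. Then $y/(e^\tau-1)\ge v/\sigma$, so by (8) this range contributes at most

$$
C\tau^{-m-1}\int_0^\infty(1+1/v)^me^{-\phi(v)/\sigma}\,dv.
$$

The integral is finite for small $\sigma$, by the logarithmic lower bound on $\Lambda$. Laplace's method bounds it by $C\sqrt\sigma\,e^{-b_r/\sigma}$. Since $1/\sigma\ge1/\tau-2$, the upper bound follows. ∎

*Proof of Theorem 3.1.* Let $A_k$ be the event that, just before the first input with index above $k$, bin $k$ is occupied and bins $0,\ldots,k$ are good.

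Each occurrence of an $A_k$ yields an occurrence of $G_n\cap O_n$, at a different $n$ for each $k$. If $\sum\Pr(A_k)=\infty$, Lemma 2.2 therefore gives $G_n$ i.o.

If instead $\sum\Pr(A_k)<\infty$, only finitely many $A_k$ occur. Bin $0$ is eventually occupied. After that time, $G_n$ with current maximum $k$ implies $A_k$. The maximum tends to infinity, so $G_n$ occurs only finitely often.

It remains to compare $\sum\Pr(A_k)$ with $S$. Let the inputs arrive at the times of a unit-rate Poisson process, so that distinct bins fill independently. The first arrival above $k$ comes at time $x/q_{k+1}$, with $x\sim\mathrm{Exp}(1)$. Given $x$, bin $k-i$ is then empty with probability $\exp(-xp_{k-i}/q_{k+1})$, where

$$
\frac{p_{k-i}}{q_{k+1}}=\frac{h_{k-i}}{1-h_{k-i}}\prod_{j=k-i+1}^k\frac1{1-h_j}.\tag{9}
$$

This ratio increases in each hazard. If all the hazards in it equal $\eta$, it is $(e^\tau-1)e^{i\tau}$ with $\tau=\tau(\eta):=-\log(1-\eta)$. Since $1/\eta-1\le1/\tau\le1/\eta$, the bounds of Lemma B.2 hold with $\eta$ in place of $\tau$ on their right sides.

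*Part 1.* For large $k$ we have $h_j\ge\eta_k$ for every $j\le k$. This includes the finitely many exceptional $j$, because their hazards are positive and $\eta_k\to0$. By (9), $\Pr(A_k)\ge U_{k+1}(\tau(\eta_k))$, and Lemma B.2 gives divergence.

*Part 2.* Replace $\eta_k$ by $\max\{\eta_k,(k+2)^{-1/4}\}$, which preserves the hypotheses. Put $j=\lfloor k/2\rfloor$ and $N=k-j$. For large $k$, the bins $j+1,\ldots,k$ have hazards at most $\eta_j$, and $N\ge\tau(\eta_j)^{-2}$. Looking only at these bins, (9) gives

$$
\Pr(A_k)\le U_N(\tau(\eta_j))\le C\,\eta_j^{-m-1/2}e^{-b_r/\eta_j}.
$$

Each $j$ arises from two values of $k$, so the sum converges. ∎

*Proof of Corollary 3.5.* Take $r=1$ and $m=0$. The permutation has a finite block exactly when some $A_k$ occurs. If $L_n=0$ i.o., then some $A_k$ occurs, since bin $0$ is eventually occupied.

Otherwise, Theorem 2.1 shows that almost surely only finitely many $A_k$ occur. We can then choose $k_0$ and $n$ so that the following event has positive probability: no $A_k$ with $k\ge k_0$ occurs, and $Y_n$ is the first input that is at least $k_0$.

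On this event, exchange $Y_1$ and $Y_n$. In the new sequence, $A_k$ fails for every $k$ below the new first input. For each remaining $k$ we have $k\ge k_0$, and the exchange does not affect $A_k$. So no $A_k$ occurs. The exchange preserves probability, so with positive probability there is no finite block. The last assertion follows from Theorem 3.1. ∎

## C Proofs for Section 4

*Proof of Theorem 4.1, part 1.* Use Poisson arrivals again. Let $\pi(t)$ be the probability that, at time $t$, the histogram is nonempty and its longest gap is below $r$. Since $\int_0^\infty e^{-t}t^{n-1}\,dt/n!=1/n$,

$$
\int_0^\infty\pi(t)\frac{dt}t=\sum_{n\ge1}\frac{\Pr(L_n<r)}n.
$$

By Lemma 2.2, it suffices to show that this integral diverges.

Let $k^*$ be a mode and let $t\ge z_r/p_{k^*}$. By unimodality, $J=\{k:tp_k\ge z_r\}$ is a finite interval containing $k^*$. The longest gap is below $r$ if the following independent events occur:

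- every bin outside $J$ is empty;
- bin $k^*$ is occupied, which has probability at least $1-e^{-z_r}=1/(r+1)$;
- neither of the two parts of $J\setminus\{k^*\}$ contains $r$ consecutive empty bins.

Apply Lemma B.1 to each part, ordered toward the mode. Put $\psi(z)=\min\{z,g_r(z)\}$ and $\psi(0)=0$. Fact 1.1 gives

$$
\pi(t)\ge\frac{e^{-I(t)}}{r+1},\qquad I(t)=\sum_k\psi(tp_k).\tag{10}
$$

When $I$ is integrated against $dt/t$, each bin contributes at most $b_r$, whatever its mass. More precisely, $\int_0^y\psi(z)\,dz/z\le\min\{y,b_r\}$. With $T=n/\log n$, concavity of $y\mapsto1-n^{-y}$ gives

$$
\int_0^TI(t)\frac{dt}t\le\sum_k\min\{Tp_k,b_r\}\le\frac{b_r}{1-n^{-b_r}}\sum_k(1-e^{-np_k})\le\frac{b_r\,\mathbb EK_n}{1-n^{-b_r}}.\tag{11}
$$

Fix any $t_0\ge z_r/p_{k^*}$, and put $D=\log(T/t_0)=\log n-O(\log\log n)$. Let $n\to\infty$ through values that satisfy (4). Then (11) yields

$$
\frac1D\int_{t_0}^TI(t)\frac{dt}t\le\log\log n+o(1).
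$$

By (10) and Jensen's inequality,

$$
\int_{t_0}^T\pi(t)\frac{dt}t\ge\frac D{r+1}\,e^{-\log\log n-o(1)}\longrightarrow\frac1{r+1}.
$$

Every tail of the integral is thus at least $1/(r+1)$, so the integral diverges. ∎

*Proof of Theorem 4.1, part 2.* For $k\ge0$, let

$$
h_k=\frac{b_r}{\log(k+16)+2\log\log(k+16)}.
$$

These hazards lie in $(0,1)$, decrease, and have infinite sum. They therefore define a one-sided distribution with decreasing masses $p_k=h_kq_k$, realized by $X_i=\rho^{Y_i}$. The terms of $S$ are of order $k^{-1}(\log k)^{-3/2}$. By Theorem 3.1, $L_n\ge r$ for all large $n$, almost surely.

For the size, note that $\log(1/q_j)\sim b_rj/\log j$. Fix $\delta>0$ and put $k=(1+\delta)b_r^{-1}\log n\log\log n$. For large $n$ and all $j\ge k$, we have $\log(1/q_j)\ge(1+\delta/2)\log n$, and so $nq_j\le q_j^{\delta/(2+\delta)}$. The last expression is summable in $j$. Hence

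$$
\mathbb EM_n\le1+\sum_{j\ge1}\min\{1,nq_j\}\le k+O(1).
$$

As $\delta$ is arbitrary, the bound follows. ∎

## D Proofs for Section 5

*Proof of Proposition 5.1.* Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. The spacings $\log(\Gamma_{i+1}/\Gamma_i)$ are independent $\mathrm{Exp}(i)$ variables. Their maximum $V$ is attained and has $\Pr(V\le v)=\prod_{i\ge1}(1-e^{-iv})$. This is the limit law of the largest exponential spacing (Devroye, 1984; Henze, 1987). Euler's pentagonal number theorem and termwise integration give

$$
\mathbb EV=\sum_{j\ge1}(-1)^{j-1}\frac{12}{9j^2-1}=\mu.
$$

*Lower bound.* For $u>0$, put $\kappa(u)=\max\{k:q_k\ge e^{-u}\}$. This function is nondecreasing and maps an $\mathrm{Exp}(1)$ variable to a copy of $Y_1$. The values $\kappa(t-\log\Gamma_i)$ with $\Gamma_i<e^t$ thus form a sample of $\mathrm{Poisson}(e^t)$ size. Let $L(t)$ be its longest gap, with $L(t)=0$ for an empty sample.

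Let $a$ and $a+V$ be the consecutive points of $\{-\log\Gamma_i\}$ that realize $V$. For $t>-a$,

$$
L(t)+1\ge\kappa(t+a+V)-\kappa(t+a).
$$

The integral of the right side telescopes. For all large $T$,

$$
\int_0^T(L(t)+1)\,dt\ge V\kappa(T+a)-C',
$$

where $C'$ is random, finite and independent of $T$.

Choose $k_j\to\infty$ such that $u_j=\log(1/q_{k_j})$ satisfies $k_j/u_j\to s$. Put $T_j=u_j+\sqrt{u_j}$. Almost surely, $\kappa(T_j+a)\ge k_j$ for all large $j$. Fatou's lemma gives

$$
\liminf_j\frac1{T_j}\int_0^{T_j}(\mathbb EL(t)+1)\,dt\ge\mu s.
$$

We may assume that $\limsup\mathbb EL_n<\infty$. For $n\ge2$, $\mathbb EL_n$ is finite exactly when $\mathbb E|Y_1|$ is, so the whole sequence is bounded. As $\mathbb EL(t)$ is a Poisson average of this sequence, $\limsup\mathbb EL_n\ge\mu s-1$.

*Pareto inputs.* Here $\log_\rho X_i$ is a constant plus $s$ times an $\mathrm{Exp}(1)$ variable. A gap of $\ell$ bins lies between two consecutive order statistics, so $\ell$ is at most $s$ times the largest spacing of $n$ such exponentials. These spacings are independent $\mathrm{Exp}(i)$ variables, $1\le i<n$ (Rényi, 1953). Hence $\mathbb EL_n\le s\,\mathbb EV=\mu s$. ∎
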